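# TSP Revisited: Counterexamples and a Short Convergence Proof for Nonconvex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Moreau envelope turns a bilevel problem with a nonconvex lower level into a smooth constrained problem. Lu (2025) introduced the two-sided smoothed primal-dual method (TSP) for this reformulation and stated that it reaches $(\epsilon,\epsilon)$-approximate Karush-Kuhn-Tucker (KKT) points in $\mathcal O(\epsilon^{-4})$ stochastic iterations. We show that **this theorem is false as stated**, even for noise-free quadratics in two variables, so it has no proof at full strength. We then give a short, self-contained proof of a corrected theorem. It keeps the update rules, the noise model, the three KKT residuals and the $\mathcal O(\epsilon^{-4})$ rate. In exchange, the relaxation level is fixed, the dual step-size is constant, the initial point is feasible, and the constraint gradient does not vanish where the constraint is active. Examples show that none of the last three changes can be omitted.

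## 1. Introduction

Hyperparameter tuning, meta-learning and data reweighting all nest one minimization inside another:

$$\min_{x,y} f(x,y)\quad\text{s.t.}\quad y\in\arg\min_{y'}g(x,y').\tag{1}$$

Here $f$ is the upper-level objective and $g$ is the lower-level (LL) objective. Write $w=(x,y)$. When $g(x,\cdot)$ is only weakly convex, a tractable substitute for (1) is

$$\min_w f(w)\quad\text{s.t.}\quad q(w)\triangleq c(w)-\delta\le0,\tag{2}$$

where $\delta>0$ and

$$c\triangleq g-g^\star_\gamma,\qquad g^\star_\gamma(w)\triangleq\min_z\varphi(w,z),\qquad \varphi(w,z)\triangleq g(x,z)+\frac{\|z-y\|^2}{2\gamma}.$$

For small $\gamma$, the gap $c$ is smooth and nonnegative, and it vanishes exactly where $\nabla_yg=0$.

Theorem 1 of Lu (2025) asserts that TSP solves the KKT system of (2) with $\delta=\epsilon$, to accuracy $\epsilon$, in $\mathcal O(\epsilon^{-4})$ iterations. Its proof uses eleven lemmas and relies on a bound for the multiplier that is independent of $\epsilon$. However, $\nabla c$ vanishes wherever $c$ does, so multipliers must in general diverge as $\delta\to0$. This raises the following question:

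*Which part of the guarantee for TSP is true, and how briefly can it be proved?*

### 1.1. Related Work

**Moreau Envelope Reformulations.** The reformulation is due to Gao et al. (2023), and Liu et al. (2024) applied it to nonconvex lower levels. Its degeneracy at $\delta=0$ is known; see Alcantara et al. (2026), and Bai et al. (2026) on unbounded multipliers. The closest bilevel result to ours is that of Alcantara et al. (2026). They also fix $\delta$ and assume a constraint qualification, and they analyze a deterministic penalty method with an inner loop. We know of no earlier correction or second proof of the TSP theorem.

**Smoothed Primal-Dual Methods.** The core $K-2D+2P$ of our potential function, and the plan of combining it with a dual error bound, come from Zhang & Luo (2020) and Zhang et al. (2020). Lu (2025) uses the same core and adds tracking terms, as we do. Pu et al. (2024) treat convex nonlinear constraints by projecting the multiplier onto a box and using both a weak and a strong error bound. Huang et al. (2025) treat stochastic problems with linear constraints. Zhu & Li (2026) control the multipliers of nonconvex constraints through local regularity.

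**Stochastic Constrained Optimization.** Bounding the multipliers of proximal subproblems from a feasible start is an idea found in Boob et al. (2023). Curtis et al. (2026) give a recent single-loop penalty method. Our treatment of noise is the standard Lyapunov approach to stochastic approximation (Karimi et al., 2019), with confinement to a sublevel set in the manner of Andrieu et al. (2005).

*Table 1.* Related guarantees. "CQ" stands for constraint qualification. The remaining assumptions and the accuracy measures differ between rows.

| Work | Constraint | Oracle | CQ | Rate |
|---|---|---|---|---|
| Pu et al. (2024) | convex | deterministic | yes | $\mathcal O(\epsilon^{-2})$ |
| Huang et al. (2025) | linear | stochastic | automatic | $\mathcal O(\epsilon^{-4})$ |
| Curtis et al. (2026) | nonconvex | stochastic | yes | $\tilde{\mathcal O}(\epsilon^{-6})$ |
| Alcantara et al. (2026) | (2), fixed $\delta$ | deterministic | yes | $\tilde{\mathcal O}(\epsilon^{-3})$ |
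| Lu (2025) | (2), $\delta=\epsilon$ | stochastic | no | $\mathcal O(\epsilon^{-4})$, refuted here |
| **Theorem 2** | (2), fixed $\delta$ | stochastic | yes | $\mathcal O(\epsilon^{-4})$ |

### 1.2. Main Contributions of This Work

▶ We disprove the published theorem, and show that under its assumptions no retuning of the step-sizes repairs it (Theorem 1).

▶ We prove the $\mathcal O(\epsilon^{-4})$ rate for fixed $\delta$ under corrected hypotheses (Theorem 2). Under an additional error bound we obtain a polynomial rate for $\delta=\epsilon$ (Corollary 1).

▶ The proof has four short lemmas. One inequality bounds all the variables, one chain-rule computation gives descent, and one martingale estimate handles the noise. No dichotomy between descent and near-convergence is needed.

Theorem 1 is proved in Section 4. The positive results are proved in full in Appendices A–D.

## 2. Primal-Dual Method for the Moreau Envelope Reformulation

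We recall TSP from Lu (2025). It maintains a proximal center $v=(\widehat x,\widehat y)$ and works with

$$K(w,v,\lambda)\triangleq f(w)+\lambda q(w)+\frac p2\|w-v\|^2 .$$

Below, $\widehat g$ and $\widehat\nabla$ denote stochastic estimates, and $[t]_+=\max\{t,0\}$. The method starts with $h^1=0$ and $\lambda^1\ge0$. Each iteration executes the following lines in order.

***Dual Update.***

$$h^{r+1}=(1-\theta)h^r+\theta\Big(\widehat g(x^r,y^r)-\widehat g(x^r,z^r)-\tfrac1{2\gamma}\|z^r-y^r\|^2-\delta\Big),\tag{3a}$$

$$\lambda^{r+1}=(1-\mu)\lambda^r+\mu[\lambda^r+\tau h^{r+1}]_+=\lambda^r+\mu\max\{\tau h^{r+1},-\lambda^r\}.\tag{3b}$$

***Primal Update.***

$$z^{r+1}=z^r-\eta\Big(\widehat\nabla_yg(x^r,z^r)+\tfrac{z^r-y^r}\gamma\Big),\tag{4a}$$

$$y^{r+1}=y^r-\beta\Big(\widehat\nabla_yf(x^r,y^r)+\lambda^{r+1}\big(\widehat\nabla_yg(x^r,y^r)+\tfrac{z^r-y^r}\gamma\big)+p(y^r-\widehat y^r)\Big),\tag{4b}$$

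$$x^{r+1}=x^r-\alpha\Big(\widehat\nabla_xf(x^r,y^{r+1})+\lambda^{r+1}\big(\widehat\nabla_xg(x^r,y^{r+1})-\widehat\nabla_xg(x^r,z^r)\big)+p(x^r-\widehat x^r)\Big),\tag{4c}$$

$$v^{r+1}=v^r+\omega(w^{r+1}-v^r).\tag{4d}$$

## 3. Theoretical Convergence Results

### 3.1. Assumptions

The first five assumptions are those of Lu (2025).

A1. (Smoothness) $\nabla f$ and $\nabla g$ are Lipschitz, with constants $L_f$ and $L_g$.

A2. (Boundedness) $f\ge\underline f>-\infty$.

A3. (Coercivity) The set $\{w: f(w)\le R,\ q(w)\le0\}$ is bounded for every $R$.

A4. (Gradient noise) At any query point, each gradient estimate is unbiased with variance at most $\sigma^2$, conditionally on all previously executed lines.

A5. (Function noise) The same holds for each estimate $\widehat g$.

As in the source, $g(x,\cdot)$ is $\rho$-weakly convex and $2\gamma\rho<1$. The corrected theorem also uses the classical constraint qualification for (2).

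A6. (Regularity) $\nabla q(w)\neq0$ whenever $q(w)=0$.

### 3.2. Iteration Complexity of TSP to the KKT Points

The averaged stationarity, feasibility and slackness residuals are

$$E_1\triangleq\frac1T\sum_{r<T}\|\nabla f(w^r)+\lambda^{r+1}\nabla q(w^r)\|^2,\quad E_2\triangleq\frac1T\sum_{r<T}[q(w^r)]_+^2,\quad E_3\triangleq\frac1T\sum_{r<T}|\lambda^rq(w^r)|^2 .$$

The goal is

$$\max\{E_1,E_2,E_3\}\le\epsilon^2.\tag{5}$$

**Claim** (Lu, 2025, Theorem 1). *Assume A1–A5. Let $\delta=\epsilon$, let $\alpha,\beta,\tau,\omega,\eta,\mu,\theta=\mathcal O(T^{-1/2})$, and let $p=\mathcal O(\lambda^r)$. Then (5) holds with high probability for $T\ge\Theta(\epsilon^{-4})$.*

**Theorem 1** (The Claim is false). *Let $x,y\in\mathbb R$, $\gamma=1/4$ and $f=\frac12x^2+\frac12(y-3)^2$, and let the oracles be exact. Let $T\ge2$, $\mu,\theta\in(0,1]$ and $\tau>0$. The parameters $\alpha,\beta,\eta,\omega,p$ are arbitrary and may vary with $r$. In each part below, $g=g(y)$ is convex with a unique minimizer, and A1–A5 hold.*

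*(a) Let $g=y^2/2$, which satisfies A6, and let $0<\epsilon\le\delta\le1/40$. From any initial point, (5) implies*

$$\lambda^1+\mu\tau T\epsilon\ge\delta^{-1/2}.$$

*(b) There are a function $g$ and an infeasible initial point with $v^1=w^1$ such that, for every $\delta\le1/16$, A6 holds and $E_2\ge1/512$. This is so for all $\lambda^1$, all $T$ and all parameters.*

*(c) For every integer $n\ge1$ there is a function $g$ with the following property. Let $\delta\in\{4^{-j}/8:j\ge1\}$ and $\epsilon\le\delta$, and keep $\lambda^1$ and $\mu\tau$ bounded. From any initial point, (5) forces $T=\Omega(\epsilon^{-n})$ as $\epsilon\to0$.*

The step-sizes of the Claim give $\mu\tau T=\mathcal O(1)$. Part (a) then reads $\lambda^1+\mathcal O(\epsilon)\ge\epsilon^{-1/2}$, which fails for all small $\epsilon$, however large $T$ is.

**Theorem 2** (Corrected convergence rate). *Fix $\delta>0$ and assume A1–A6. Let $v^1=w^1$ with $q(w^1)\le0$, and let $z^1$ and $\lambda^1\ge0$ be arbitrary. There is $p_0$ such that every $p\ge p_0$ admits positive constants $s_0,\eta_0,\theta_0,\mu_0,\omega_0,C_0$ with the following property. For any $T\ge2$ and $\varsigma\in(0,1)$, run TSP with*

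$$s=s_0\sqrt{\varsigma/T},\qquad \alpha=\beta=s,\qquad(\eta,\theta,\mu,\omega)=s\,(\eta_0,\theta_0,\mu_0,\omega_0),\qquad\tau=1.\tag{6}$$

*Then, with probability at least $1-\varsigma$,*

$$E_1+E_2+E_3\le \frac{C_0}{\sqrt{\varsigma T}} .$$

*In particular, (5) holds with this probability whenever $T\ge C_0^2\,\varsigma^{-1}\epsilon^{-4}$.*

**Corollary 1** (The case $\delta=\epsilon$). *Assume A1–A5, with A3 at some level $\delta_0$, and suppose that $\|\nabla c\|\ge\nu c$ on $\{c\le\delta_0\}$ for some $\nu>0$. Let $\delta=\epsilon\le\delta_0$. Let the initial point lie in a fixed bounded set, with $v^1=w^1$ and $c(w^1)\le\epsilon$. For suitable parameters of the form (6), (5) holds with probability at least $1-\varsigma$ whenever $T\ge\varsigma^{-1}\mathrm{poly}(1/\epsilon)$.*

*Remark 1.* Parts (a), (b) and (c) of Theorem 1 show, respectively, that Theorem 2 fails with $\tau=\mathcal O(T^{-1/2})$, without the feasible start, and without A6. The constant $C_0$ depends on $\delta$. We do not obtain the exponent $4$ in Corollary 1.

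*Remark 2.* One error in the published proof is its equation (168). Solving (4a) gives $y^r-z^r=\frac\gamma\eta(z^{r+1}-z^r)+\gamma\widehat\nabla_yg(x^r,z^r)$, whereas the right-hand side of (168) is $\eta$ times this expression. The extra small factor is then used to offset $1/\delta$ in the bound on $\lambda^r$.

*Remark 3.* Taking $z=y$ in (13) below gives $c\le\gamma\|\nabla_yg\|^2$. Hence any point with $\gamma\|\nabla_yg\|^2\le\delta$ is a feasible start.

### 3.3. Proof Sketch

Under (6), every update is proportional to $s$, so TSP is a noisy Euler scheme for a single vector field. Let $u=(w,v,z,h,\lambda)$ and $Z(w,z)\triangleq\varphi(w,z)-g^\star_\gamma(w)\ge0$. Since $g-\varphi-\delta=q-Z$, the field $F(u)$ has blocks

$$\begin{gathered}F_w=-\nabla_wK+\lambda\nabla_wZ,\qquad F_v=\omega_0(w-v),\qquad F_z=-\eta_0\nabla_zZ,\\ F_h=\theta_0\,(q(w)-Z-h),\qquad F_\lambda=\mu_0\max\{h,-\lambda\}.\end{gathered}\tag{7}$$

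Let $L_q\ge1$ be a Lipschitz constant of $\nabla q$, and put

$$\Lambda\triangleq(p/2-L_f)/L_q,\qquad\mathcal U\triangleq\{u:0\le\lambda\le\Lambda\}.$$

On $\mathcal U$, the function $K(\cdot,v,\lambda)$ is $\frac p2$-strongly convex with a $\frac{3p}2$-Lipschitz gradient. Define

$$D(v,\lambda)\triangleq\min_wK(w,v,\lambda),\qquad P(v)\triangleq\min_{q(w)\le0}\Big\{f(w)+\frac p2\|w-v\|^2\Big\},$$

and let $w^\star=w^\star(v,\lambda)$ and $\bar w=\bar w(v)$ be respective minimizers. Our potential function and its sublevel set are

$$Q(u)\triangleq K-2D+2P+Z+\tfrac12(h-q(w))^2,\qquad\mathcal S\triangleq\{u\in\mathcal U:Q(u)\le Q(u^1)+1\}.\tag{8}$$

Lemmas 1–4 assume the hypotheses of Theorem 2. The letter $C$ denotes constants that may depend on the problem, the initial point and $p$, but never on $u,r,s,T$ or $\varsigma$.

***Bounding the Dual Variable.*** On $\mathcal S$ the multiplier is $\mathcal O(\sqrt p)$, while $\Lambda$ grows linearly in $p$.

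**Lemma 1.** *There is $p_0$ such that for $p\ge p_0$ the set $\mathcal S$ is bounded, and every $u\in\mathcal S$ satisfies $Q(u)\ge\underline f$ and $\lambda\le\Lambda-1$. Moreover, $\bar w=w^\star(v,\bar\lambda)$ for some $\bar\lambda\in[0,\Lambda]$ with $\bar\lambda q(\bar w)=0$.*

Because there is only one constraint, a linear dual error bound follows from a sign argument.

**Lemma 2.** *On $\mathcal S$, we have $\|w^\star-\bar w\|\le C\,|\max\{q(w^\star),-\lambda\}|$.*

***Descent Lemma.*** We attach one residual to each block:

$$a=\|\nabla_wK\|,\quad b=\|w-v\|,\quad e=\|\nabla_zZ\|,\quad d=|h-q(w)|,\quad m=|\max\{h,-\lambda\}| .$$

Let $N(u)^2=a^2+b^2+e^2+d^2+m^2$. Let $Q'(u)$ be the vector obtained by differentiating $Q$ with $p(v-\bar w)$ in the role of $\nabla P(v)$.

**Lemma 3.** *The constants $\eta_0\ge\theta_0\ge1\ge\mu_0\ge\omega_0>0$ can be chosen so that, on $\mathcal S$,*

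$$\langle Q'(u),F(u)\rangle\le-\omega_0N(u)^2,\qquad \|\nabla f(w)+\lambda\nabla q(w)\|+[q(w)]_++|\lambda q(w)|\le CN(u).$$

***Bounding the Random Noise.*** For the analysis only, *capped TSP* replaces $\lambda^{r+1}$ by $\min\{\lambda^{r+1},\Lambda\}$ immediately after (3b). Let $\mathbb E_r$ denote expectation given everything before iteration $r$.

**Lemma 4.** *Run capped TSP with (6) and $s\le1/\eta_0$, and let $\xi^r=u^{r+1}-u^r$. All iterates lie in $\mathcal U$. Whenever $u^r\in\mathcal S$,*

$$\mathbb E_r\|\xi^r\|^2\le Cs^2,\qquad\|\mathbb E_r\xi^r-sF(u^r)\|\le Cs^2 .$$

Since $s^2T$ is small, the accumulated error in $Q$ is at most $1$ with high probability. On that event the iterates stay in $\mathcal S$, the cap never acts, and Lemma 3 telescopes.

## 4. Counterexamples

This section proves Theorem 1. The key observation is that a nearly feasible run cannot move its multiplier far.

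**Lemma 5.** *In the setting of Theorem 1, suppose that (5) holds. Then $\lambda^r\le\lambda^1+\mu\tau T\epsilon$ for all $r\le T$. Moreover, for some $r<T$, each of*

$$|y^r-3+\lambda^{r+1}c'(y^r)|,\qquad[q(w^r)]_+,\qquad|\lambda^rq(w^r)|,\qquad[h^{r+1}]_+\tag{9}$$

*is at most $3\epsilon$.*

*Proof.* Since $Z\ge0$, line (3a) gives $h^{r+1}\le(1-\theta)h^r+\theta q(w^r)$. The map $t\mapsto[t]_+^2$ is convex and nondecreasing, so

$$[h^{r+1}]_+^2\le(1-\theta)[h^r]_+^2+\theta[q(w^r)]_+^2 .$$

Summing and using $h^1=0$ yields $\sum_{r<T}[h^{r+1}]_+^2\le TE_2\le T\epsilon^2$. By (3b), $\lambda^{r+1}\le\lambda^r+\mu\tau[h^{r+1}]_+$, so the Cauchy-Schwarz inequality proves the first assertion.

The squares of the quantities (9) sum to at most $4T\epsilon^2$ over $T-1\ge T/2$ indices. Some index therefore contributes at most $8\epsilon^2$. $\square$

In all three examples, $\psi=g'$ is odd, nondecreasing, Lipschitz, and positive on $(0,\infty)$. Thus $g$ is convex with the unique minimizer $0$. As $f$ is coercive, A1–A5 hold. The minimizer $z^\star$ of $\varphi(w,\cdot)$ lies between $0$ and $y$, and

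$$y=z^\star+\psi(z^\star)/4,\qquad c'(y)=\psi(y)-\psi(z^\star).\tag{10}$$

Hence $c$ is even, and it is nondecreasing on $[0,\infty)$.

**(a) A Quadratic Lower Level.** Here $z^\star=4y/5$ and $c=y^2/10$, so A6 holds. At the index given by Lemma 5,

$$(y^r)^2\le10(\delta+3\epsilon)\le40\delta\le1 .$$

The first bound in (9) then gives $\lambda^{r+1}|y^r|/5\ge2-3\epsilon\ge1.9$. Therefore

$$\lambda^1+\mu\tau T\epsilon\ge\lambda^{r+1}\ge\frac{9.5}{\sqrt{40\delta}}\ge\delta^{-1/2}.\qquad\square$$

**(b) An Infeasible Fixed Point.** Let $\psi(y)=\max\{-1,\min\{y,1\}\}$. By (10), $c'$ vanishes only at $y=0$, where $c=0$, and at points with $|z^\star|\ge1$, where $c=1/8$. So A6 holds for $0<\delta<1/8$.

Start from $w^1=v^1=(0,3)$ and $z^1=11/4$. Every update direction in (4) is zero, whatever the multiplier is. Thus $c(w^r)=1/8$ for all $r$, and

$$E_2=\frac{T-1}T\Big(\frac18-\delta\Big)^2\ge\frac1{512}.\qquad\square$$

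**(c) Degenerate Levels.** Let $k=2n$. On $[1,2]$, define

$$\psi(y)=1+\frac{[y-5/4]_+^k}{[y-5/4]_+^k+(2-y)^k}.$$

Since $\psi(1)=1$ and $\psi(2)=2$, this extends to an odd Lipschitz function with $\psi(2y)=2\psi(y)$. With $g(0)=0$, we get $g(2y)=4g(y)$ and hence $c(2y)=4c(y)$.

At $y_0=5/4$ we have $z^\star=1$ and $c=1/8$. Write $\asymp$ for equality up to positive constant factors. By (10):

- For $y$ slightly above $y_0$, we have $z^\star=y-1/4$ and $c'(y)=\psi(y)-1\asymp(y-y_0)^k$.
- For $y$ slightly below $y_0$, we have $c'(y)=1-\psi(z^\star)\asymp(1-z^\star)^k\asymp(y_0-y)^k$.

Thus $|c-1/8|\asymp|y-y_0|^{k+1}$ near $y_0$, and the ratio $|c'|^{k+1}/|c-1/8|^k$ is bounded near $\pm y_0$. By monotonicity, its denominator vanishes nowhere else. The ratio is also bounded at infinity, because $|c'|=\mathcal O(|y|)$ and $c\asymp y^2$.

Let $M$ bound this ratio. Evaluating it at $2^jy$ shows that, for $\delta=4^{-j}/8$ and all $y$,

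$$|c'(y)|^{k+1}\le M2^{j(k-1)}|c(y)-\delta|^k\le M\delta^{-(k-1)/2}|c(y)-\delta|^k.\tag{11}$$

At the index given by Lemma 5, $c(y^r)\le4\delta\le1/8$. Hence $|y^r|\le5/4$ and $|q(w^r)|\le1$. The bounds on (9) then give

$$\lambda^{r+1}|c'(y^r)|\ge1,\qquad\lambda^{r+1}|q(w^r)|\le3(1+\mu\tau)\epsilon .$$

Multiply (11) by $(\lambda^{r+1})^{k+1}$ and use $\delta\ge\epsilon$:

$$\lambda^1+\mu\tau T\epsilon\ge\lambda^{r+1}\ge\frac{\delta^{(k-1)/2}}{M\,(3(1+\mu\tau)\epsilon)^k}=\Omega\big(\epsilon^{-(k+1)/2}\big).$$

Since $\lambda^1$ and $\mu\tau$ are bounded, $T=\Omega(\epsilon^{-n})$. $\square$

## 5. Concluding Remarks

With the published step-sizes, the multiplier of TSP can increase by only $\mathcal O(\epsilon)$ during a nearly feasible run, although even a quadratic problem needs a multiplier of order $\epsilon^{-1/2}$. With a constant $\tau$, a feasible start and a regular fixed level $\delta$, the same update rules do converge at the rate $\mathcal O(\epsilon^{-4})$. We have not determined the best dependence of this bound on $\delta$.

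## A. Preliminaries

We use the following textbook facts. Let $\Phi(\pi,\chi)$ be continuously differentiable and $m_0$-strongly convex in $\chi$, with minimizer $\chi^\star(\pi)$. Then

$$m_0\|\chi-\chi^\star\|\le\|\nabla_\chi\Phi\|,\qquad\frac{m_0}2\|\chi-\chi^\star\|^2\le\Phi(\pi,\chi)-\Phi(\pi,\chi^\star)\le\frac{\|\nabla_\chi\Phi\|^2}{2m_0}.\tag{12}$$

The first inequality gives

$$m_0\|\chi^\star(\pi)-\chi^\star(\pi')\|\le\|\nabla_\chi\Phi(\pi',\chi^\star(\pi))-\nabla_\chi\Phi(\pi,\chi^\star(\pi))\| .$$

By Danskin's theorem, $\min_\chi\Phi$ has gradient $\nabla_\pi\Phi(\pi,\chi^\star(\pi))$.

Apply these facts to $\varphi$, with $m_0=1/(2\gamma)$. The minimizer $z^\star(w)$ is Lipschitz, and hence so are $\nabla q$ and $\nabla Z$. Since $\nabla_wZ=\nabla_w\varphi(w,z)-\nabla_w\varphi(w,z^\star)$, we also have

$$\frac{\|z-z^\star\|^2}{4\gamma}\le Z\le\gamma\|\nabla_zZ\|^2,\qquad\|\nabla_wZ\|\le C\|\nabla_zZ\|.\tag{13}$$

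Apply them next to $K$, with $m_0=p/2$. Both $w^\star$ and $\nabla D=(p(v-w^\star),\,q(w^\star))$ are bounded and Lipschitz on bounded subsets of $\mathcal U$.

A minimizer $\bar w$ exists by A2, because the feasible set is closed and contains $w^1$. The blocks of $Q'$ are

$$\begin{gathered}Q'_w=\nabla_wK+\nabla_wZ-(h-q(w))\nabla q(w),\qquad Q'_v=p(v-w)+2p(w^\star-\bar w),\\ Q'_z=\nabla_zZ,\qquad Q'_h=h-q(w),\qquad Q'_\lambda=q(w)-2q(w^\star).\end{gathered}\tag{14}$$

## B. Boundedness of the Variables and the Dual Error Bound

### B.1. Proof of Lemma 1

Take $p\ge2$ large enough that $\Lambda\ge\lambda^1$. At $u^1$ we have $-\delta\le q(w^1)\le0$ and $P\le f(w^1)$. Also $2(K-D)\le\|\nabla_wK\|^2$ by (12). Writing $K-2D+2P=2(K-D)+2P-K$, we obtain

$$Q(u^1)+1\le R\triangleq f(w^1)+\lambda^1\delta+\|\nabla f(w^1)+\lambda^1\nabla q(w^1)\|^2+Z(w^1,z^1)+\tfrac12\delta^2+1 .$$

The set $\mathcal A\triangleq\{f\le R,\ q\le0\}$ is compact by A3. Define

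$$\Delta\triangleq R-\underline f,\qquad G\triangleq\max_{\mathcal A}\|\nabla f\|,\qquad\kappa\triangleq\min_{\mathcal A}\sqrt{q^2+\|\nabla q\|^2}.$$

By A6, $\kappa>0$. None of $R,\Delta,G,\kappa$ depends on $p$.

Let $u\in\mathcal S$. We have

$$K-2D+2P=P+(K-D)+(P-D),\qquad P=K(\bar w,v,\lambda)+\lambda|q(\bar w)| .$$

Applying (12) to both $K(w,v,\lambda)-D$ and $K(\bar w,v,\lambda)-D$ gives

$$f(\bar w)+\frac p2\|\bar w-v\|^2+\frac p4\|w-w^\star\|^2+\frac p4\|\bar w-w^\star\|^2+\lambda|q(\bar w)|+Z+\frac12(h-q(w))^2\le Q(u)\le R.\tag{15}$$

Thus $Q(u)\ge\underline f$ and $\bar w\in\mathcal A$, and each of the six terms after $f(\bar w)$ is at most $\Delta$. Together with (13), this bounds $v,w^\star,w,z,h$ in turn, independently of $p$.

To bound $\lambda$, write

$$\lambda\nabla q(\bar w)=\nabla_wK(\bar w,v,\lambda)-\nabla f(\bar w)-p(\bar w-v).$$

Then

$$\kappa\lambda\le\lambda|q(\bar w)|+\lambda\|\nabla q(\bar w)\|\le\Delta+\frac{3p}2\|\bar w-w^\star\|+G+p\|\bar w-v\|\le\Delta+G+5\sqrt{p\Delta}.$$

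By A6, the minimizer $\bar w$ satisfies the KKT conditions of the problem defining $P$. That is, there is $\bar\lambda\ge0$ with $\nabla_wK(\bar w,v,\bar\lambda)=0$ and $\bar\lambda q(\bar w)=0$. The same computation gives $\kappa\bar\lambda\le G+\sqrt{2p\Delta}$.

Since $\Lambda$ grows linearly in $p$, there is $p_0\ge2$, of order $1+\kappa^{-2}$, such that

$$\Lambda\ge\lambda^1+1+\frac{\Delta+G+5\sqrt{p\Delta}}\kappa\qquad\text{for all }p\ge p_0 .$$

For such $p$ we have $\lambda,\bar\lambda\le\Lambda-1$. In particular, $K(\cdot,v,\bar\lambda)$ is strongly convex, so its stationary point $\bar w$ equals $w^\star(v,\bar\lambda)$. $\square$

Any minimizer $w'$ in the definition of $P(v)$ satisfies $K(w',v,\bar\lambda)\le P(v)=K(\bar w,v,\bar\lambda)$, and so equals $\bar w$. Thus $\bar w$ is unique on $\mathcal S$, and it is continuous there because $\mathcal A$ is compact. Consequently $Q'$ is well defined, bounded and continuous on $\mathcal S$.

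### B.2. Proof of Lemma 2

Put $\ell=\bar\lambda-\lambda$ and $t=\|w^\star-\bar w\|$. Since $\nabla_wK(\bar w,v,\lambda)=-\ell\nabla q(\bar w)$,

$$\frac p2\,t\le|\ell|\,\|\nabla q(\bar w)\|\le\frac{3p}2\,t.\tag{16}$$

Hence $t\le C|\ell|$, and it suffices to bound $|\ell|$. By (12),

$$K(\bar w,v,\lambda)-K(w^\star,v,\lambda)\ge\frac p4t^2,\qquad K(w^\star,v,\bar\lambda)-K(\bar w,v,\bar\lambda)\ge\frac p4t^2 .$$

Adding these gives $\ell q(w^\star)\ge\frac p2t^2+\ell q(\bar w)$. By slackness and (15), $\ell q(\bar w)=\lambda|q(\bar w)|\in[0,\Delta]$. Combining these facts with (16),

$$\kappa^2\ell^2\le(\ell q(\bar w))^2+\ell^2\|\nabla q(\bar w)\|^2\le\Delta\,\ell q(\bar w)+\frac{9p^2}4t^2\le(\Delta+5p)\,\ell q(w^\star).$$

So if $\ell\ne0$, then $q(w^\star)$ has the sign of $\ell$, and $|\ell|\le C|q(w^\star)|$.

- If $\ell>0$, then $\max\{q(w^\star),-\lambda\}=q(w^\star)$.
- If $\ell<0$, then $|\max\{q(w^\star),-\lambda\}|=\min\{|q(w^\star)|,\lambda\}$, and $|\ell|\le\lambda$.

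In both cases $|\ell|\le C|\max\{q(w^\star),-\lambda\}|$. $\square$

## C. Convergence Analysis

### C.1. Proof of Lemma 3

On $\mathcal S$, (12) gives $|q(w)-q(w^\star)|\le C\|w-w^\star\|\le Ca$. Hence $|h-q(w^\star)|\le C(a+d)$. From (14), Lemma 2, (13) and $Z\le\Delta$, we obtain

$$|Q'_\lambda+h|\le C(a+d),\qquad\|w^\star-\bar w\|\le C(m+a+d),\qquad Z+\|\nabla_wZ\|\le Ce .$$

Also $h\max\{h,-\lambda\}\ge m^2$. Indeed, equality holds if $h\ge-\lambda$, and otherwise $-h\lambda\ge\lambda^2$.

Now multiply (14) by (7), block by block, and apply Young's inequality and $p\ge2$. There is a constant $B\ge1$, independent of $\eta_0,\theta_0,\mu_0,\omega_0$, such that

$$\begin{aligned}
\langle Q'_v,F_v\rangle&\le\omega_0\big(-pb^2+Cb(m+a+d)\big)&&\le\omega_0\big(-b^2+B(m^2+a^2+d^2)\big),\\
Q'_\lambda F_\lambda&\le\mu_0\big(-m^2+Cm(a+d)\big)&&\le\mu_0\big(-\tfrac12m^2+B(a^2+d^2)\big),\\
\langle Q'_w,F_w\rangle&\le-a^2+C(a+e)(d+e)&&\le-\tfrac12a^2+B(d^2+e^2),\\
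Q'_hF_h&\le\theta_0\big(-d^2+Cde\big)&&\le\theta_0\big(-\tfrac12d^2+Be^2\big),\\
\langle Q'_z,F_z\rangle&=-\eta_0e^2 .
\end{aligned}$$

Each positive term can be absorbed by a later line. Choose

$$\mu_0=\frac1{8B},\qquad\omega_0=\frac{\mu_0}{4B},\qquad\theta_0=2B+1,\qquad\eta_0=B+B\theta_0+1 .$$

The five lines then sum to at most

$$-\omega_0b^2-\frac{\mu_0}4m^2-\frac14a^2-\frac14d^2-e^2\le-\omega_0N^2 .$$

For the second assertion, note that $\|\nabla f+\lambda\nabla q\|\le a+pb$. Let $m'=|\max\{q(w),-\lambda\}|$, so that $[q(w)]_+\le m'\le m+d$. Since $m'$ equals either $|q(w)|$ or $\lambda$, and both are bounded on $\mathcal S$, we also have $|\lambda q(w)|\le Cm'$. $\square$

### C.2. Proof of Lemma 4

Since $\mu\le1$, the multiplier stays nonnegative. The cap therefore keeps all iterates in $\mathcal U$.

Let $u^r\in\mathcal S$. Apart from the cap, each of the six lines in (3) and (4) changes one block $j$ by

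$$\xi_j=s\big(F_j(\tilde u_j)+\zeta_j\big),$$

where $F_w=(F_x,F_y)$. Here $\tilde u_j\in\mathcal U$ is $u^r$ with some previously updated blocks replaced by their new values. By A4, A5 and $\lambda^{r+1}\le\Lambda$, the noise $\zeta_j$ has conditional mean zero and conditional second moment at most $C$.

We have $\|F(u^r)\|\le C$ and

$$\|F_j(\tilde u_j)-F_j(u^r)\|\le C\|\tilde u_j-u^r\| .$$

For $j=h$ the latter is trivial, because $\tilde u_h=u^r$. For the other blocks it follows from A1, the boundedness of $\mathcal S$, and $0\le\lambda\le\Lambda$.

Induction over the six lines now gives

$$\mathbb E_r\|\xi_j\|^2\le Cs^2\big(1+\mathbb E_r\|\tilde u_j-u^r\|^2\big)\le Cs^2,$$

$$\|\mathbb E_r\xi_j-sF_j(u^r)\|\le Cs\,\mathbb E_r\|\tilde u_j-u^r\|\le Cs^2 .$$

The cap preserves both bounds at the $\lambda$-line. It does not increase $|\xi_\lambda|$. Since $\lambda^r\le\Lambda-1$, it changes $\xi_\lambda$ by at most $[\xi_\lambda-1]_+\le\xi_\lambda^2$, whose expectation is at most $Cs^2$. $\square$

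## D. Proofs of the Convergence Results

### D.1. Proof of Theorem 2

**One Step.** Using $\bar w$ as a candidate in the definition of $P(v')$ gives

$$P(v')\le P(v)+\langle p(v-\bar w),v'-v\rangle+\frac p2\|v'-v\|^2 .$$

Every other term of $Q$ has a Lipschitz gradient on bounded subsets of the convex set $\mathcal U$. Therefore, for $u\in\mathcal S$ and $u'\in\mathcal U$ with $\|u'-u\|\le1$,

$$Q(u')\le Q(u)+\langle Q'(u),u'-u\rangle+C\|u'-u\|^2 .$$

Run capped TSP with $s_0\le1/\eta_0$. By Lemmas 3 and 4, there is a constant $B_1\ge1$ such that, whenever $u^r\in\mathcal S$ and $\|\xi^r\|\le1$,

$$Q(u^{r+1})\le Q(u^r)-\omega_0sN(u^r)^2+\langle Q'(u^r),\xi^r-\mathbb E_r\xi^r\rangle+B_1(\|\xi^r\|^2+s^2).\tag{17}$$

**Accumulated Noise.** Define

$$M_i=\sum_{r\le i,\ u^r\in\mathcal S}\langle Q'(u^r),\xi^r-\mathbb E_r\xi^r\rangle,\qquad Y=B_1\sum_{r<T,\ u^r\in\mathcal S}(\|\xi^r\|^2+s^2).$$

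The sequence $M_i$ is a martingale. By Lemma 4, both $\mathbb EM_{T-1}^2$ and $\mathbb EY$ are at most $Cs^2T=Cs_0^2\varsigma$. Doob's maximal inequality and Markov's inequality give

$$\mathbb P\Big(\max_{i<T}|M_i|>\tfrac12\ \text{ or }\ Y>\tfrac12\Big)\le4\,\mathbb EM_{T-1}^2+2\,\mathbb EY\le\varsigma,$$

once $s_0$ is a small enough constant. For the rest of the proof, work outside this event.

**Confinement.** We have $u^1\in\mathcal S$. Suppose that $u^1,\dots,u^i\in\mathcal S$ for some $i<T$. Since $Y\le\frac12$, we have $\|\xi^r\|\le1$ for all $r\le i$. Summing (17) gives

$$Q(u^{i+1})+\omega_0s\sum_{r\le i}N(u^r)^2\le Q(u^1)+M_i+Y\le Q(u^1)+1.\tag{18}$$

Hence $u^{i+1}\in\mathcal S$, and by induction $u^1,\dots,u^T\in\mathcal S$. By Lemma 1, all their multipliers are at most $\Lambda-1$. The cap has therefore never acted, and these are the iterates of TSP itself on the same samples.

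**KKT Residuals.** Take $i=T-1$ in (18). Since $Q(u^T)\ge\underline f$,

$$\sum_{r<T}N(u^r)^2\le\frac\Delta{\omega_0s}.$$

The second assertion of Lemma 3 bounds all three residuals at the multiplier $\lambda^r$. Replacing $\lambda^r$ by $\lambda^{r+1}$ in the stationarity residual adds at most $C\|\xi^r\|$. Thus

$$E_1+E_2+E_3\le\frac CT\sum_{r<T}\big(N(u^r)^2+\|\xi^r\|^2\big)\le\frac CT\Big(\frac\Delta{\omega_0s}+\frac12\Big)\le\frac{C_0}{\sqrt{\varsigma T}}.\qquad\square$$

### D.2. Proof of Corollary 1

At a feasible point, either $|q|\ge\epsilon/2$ or $\|\nabla q\|\ge\nu\epsilon/2$. So A6 holds and $\kappa\ge\min\{1,\nu\}\,\epsilon/2$.

The numbers $R,\Delta,G$, the set $\mathcal A$, and the bounds on $w,v,w^\star,z,h$ obtained from (15) are all bounded uniformly in $\epsilon\le\delta_0$. Take $p=p_0=\mathcal O(\epsilon^{-2})$, and note that $\Lambda\le p$.

Every later constant is bounded by finitely many sums and products of $p$, $1/\kappa$ and quantities independent of $\epsilon$. This applies in turn to the constant of Lemma 2, to $B$, $\eta_0$ and $1/\omega_0$, to the constants of Lemma 4, and to $B_1$, $1/s_0$ and $C_0$. Hence $C_0\le\mathrm{poly}(1/\epsilon)$, and Theorem 2 gives the result. $\square$
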